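# Sharp Hardness Thresholds for Semirandom Graph Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semirandom bisection model of Feige and Kilian. A bisection is planted, vertices on the same side are joined with probability $p$, and vertices on opposite sides with probability $q<p$. An adversary may then add edges within the sides and delete edges between them. We assume that $p=O(q)$, $q=\Omega(1/n)$ and $1-p=\Omega(1)$, and that $p$ and $q$ depend regularly on $n$.

Above the threshold for exact recovery of the planted bisection, semidefinite programming is known to find a minimum bisection. We show that below this threshold no polynomial time algorithm finds one, unless $NP\subseteq BPP$.

We then consider the weaker goal of finding a bisection that cuts no more edges than the planted one. We determine its threshold too, with polynomial time algorithms above it and NP-hardness below it. Suppose that $np=n^{\beta+o(1)}$, $np/\ln n\to\infty$ and $p-q=c\sqrt{p(1-p)\ln n/n}$. Then the critical value of $c$ is
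$$\min\Big\{\sqrt2+\sqrt{1+\beta},\ \max\big\{2\sqrt{2-\beta},\,2\sqrt{1+\beta}\big\}\Big\}.$$
This value is not monotone in $\beta$, and for $\beta<1$ it is smaller than the value $2\sqrt2$ needed for exact recovery.

## 1 Introduction

### 1.1 Heuristics and their limits

A heuristic for an NP-hard problem is often evaluated on random inputs with a planted solution. When it fails, it is usually hard to tell whether another heuristic would do better, since worst case hardness says little about random inputs.

Semirandom models, introduced for coloring by Blum and Spencer [3], offer a way around this difficulty. An adversary modifies the random input in ways that favor the planted solution. If the random part is weak enough, the adversary may be able to hide a worst case instance in the graph. One can then hope to locate the exact point at which the problem becomes NP-hard.

Feige and Kilian [10] did this for independent sets of linear size, and up to a constant factor for coloring. For their third problem, graph bisection, they gave an algorithm but no hardness result. The algorithm finds a minimum bisection when $p-q\ge c\sqrt{p\log n/n}$ for a large constant $c$. We determine how far this guarantee can be improved.

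### 1.2 A semirandom model for graph bisection

We identify a graph with its adjacency matrix, and a partition of the vertex set $V$ with a vector $x\in\{\pm1\}^V$. The partition is a *bisection* if $\sum_vx_v=0$. For even $n$, the model of [10] generates a graph $G$ as follows.

1. A bisection $\sigma$ is chosen uniformly at random.
2. A random graph $A$ is drawn. Each *inside* pair ($\sigma_u=\sigma_v$) is an edge with probability $p$, and each *crossing* pair with probability $q$, independently.
3. An adversary who sees $\sigma$ and $A$ adds inside edges and deletes crossing edges, producing $G$.

Let $\mathrm{cut}(x)$ be the number of edges of $G$ cut by $x$. We consider two goals.

- **Optimizing:** find a minimum bisection of $G$.
- **Matching:** find a bisection $x$ with $\mathrm{cut}(x)\le\mathrm{cut}(\sigma)$.

The first is the goal of [10] for bisection. The second is the analog of its goal for independent sets. They coincide when $\sigma$ is optimal.

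**Assumptions and notation.** Throughout, $p$ and $q$ are rational and computable in time polynomial in $n$. For some constant $C$,
$$\frac1{Cn}\le q<p\le\min\Big\{Cq,\ 1-\frac1C\Big\}.$$
For $0\le s\le1$ put
$$Z(s)=p^{1-s}q^s+(1-p)^{1-s}(1-q)^s,\qquad \psi(s)=-\frac{n}{2\ln n}\ln\big(Z(s)Z(1-s)\big).$$
The function $\psi$ is concave and symmetric about $1/2$. We assume that the following limits exist and are finite:
$$\beta=\lim\frac{\ln(np)}{\ln n},\qquad \theta=\lim\psi(1/2),\qquad \theta^*=\lim\max_{0\le s\le1}\big(\psi(s)+gs\big),\quad\text{where } g=\frac{1-\beta}2.$$
(The case $\theta=\infty$ is covered by [10].) Note that $p$ and $q$ are $n^{-2g+o(1)}$, and that $\theta+g/2\le\theta^*\le\theta+g$.

A vertex of $A$ has at least as many crossing as inside edges with probability $n^{-\theta+o(1)}$. The threshold for exact recovery of $\sigma$ is $\theta=1$ [1, 16].

### 1.3 Our results

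We call a goal *easy* if some polynomial time algorithm, which may depend on the parameters, achieves it with probability $1-o(1)$ ("with high probability") against every adversary. We call it *hard* if, unless $NP\subseteq BPP$, no randomized polynomial time algorithm achieves it with probability bounded away from zero for all adversaries and all large even $n$.

Optimizing is known to be easy when $\theta>1$ [9, 12]. This cannot be improved.

**Theorem 1** *If $\theta<1$, then optimizing is hard.*

Matching has a different threshold.

**Theorem 2** *If $\theta^*<1$ and $\theta<\max\{1-\frac\beta2,\frac{1+\beta}2\}$, then matching is hard.*

Both conditions are best possible.

**Theorem 3** *If $\theta^*>1$ or $\theta>\max\{1-\frac\beta2,\frac{1+\beta}2\}$, then matching is easy.*

For $\beta<1$ there are thus three phases. In the middle one, $\sigma$ cannot be recovered and the optimum is hard to find, yet a bisection as good as $\sigma$ can be found efficiently. The following explicit forms are derived in Section A.3.

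**Corollary 4** *Let $np/\ln n\to\infty$ and $p-q=c\sqrt{p(1-p)\ln n/n}$ for a constant $c>0$. Optimizing is hard for $c<2\sqrt2$ and easy for $c>2\sqrt2$. Matching is hard for $c<c^*(\beta)$ and easy for $c>c^*(\beta)$, where*
$$c^*(\beta)=\begin{cases}\sqrt2+\sqrt{1+\beta}&0\le\beta\le\beta_0,\\ 2\sqrt{2-\beta}&\beta_0\le\beta\le1/2,\\ 2\sqrt{1+\beta}&1/2\le\beta\le1,\end{cases}\qquad \beta_0=\frac{29-4\sqrt{26}}{25}\approx0.344 .$$

**Corollary 5** *Let $p=a\ln n/n$ and $q=b\ln n/n$ for constants $a>b>0$. Optimizing is hard if $(\sqrt a-\sqrt b)^2<2$ and easy if $(\sqrt a-\sqrt b)^2>2$. Matching is hard if*
$$\max_{0\le s\le1}\big(a+b+s-a^sb^{1-s}-a^{1-s}b^s\big)$$
*is less than $2$, and easy if it is greater than $2$.*

### 1.4 Techniques and related work

The algorithm of [10] extends that of Boppana [4]. The exact recovery threshold was found by Abbe, Bandeira and Hall [1] and by Mossel, Neeman and Sly [16]. Semidefinite programming attains it for logarithmic degrees [2, 12]. Fei and Chen [9] proved this throughout our range, in the presence of the adversary, and bounded the number of misplaced vertices below the threshold. Such a bound does not give either of our goals, since a single misplaced vertex may have very many edges.

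Below the threshold, Makarychev, Makarychev and Vijayaraghavan [14] find a roughly balanced cut whose size is within a constant factor of the expected planted cut before deletions. With no adversary, Coja-Oghlan [5] finds a minimum bisection when $n(p-q)\ge c\sqrt{np\ln(np)}$ for a large constant $c$. His range includes parameters with $\theta=0$, so Theorem 1 separates the random model from the semirandom one. Moitra, Perry and Wein [15] proved an information theoretic separation for weak recovery. We know of no earlier NP-hardness threshold for semirandom bisection.

Our reductions follow the plan of [3, 10] (see also [6]). An adversary who knows a witness produces a distribution that can be sampled without the witness. In [10] the instance is placed on isolated vertices, and the adversary adds the edges that it needs. Our adversary cannot add crossing edges, so for Theorem 2 it must *find* them among vertices whose side is in doubt.

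Vertices with equally many neighbors on the two sides span crossing edges when $\theta<(1+\beta)/2$. One can do better with vertices that lean towards their true side, but only as much as some other vertices lean towards the wrong side. These are more numerous, and they span crossing edges when $\theta^*<1$. However, they lean by about $n^{\beta/2}$ edges, and we hold them in place with cliques of that many neutral vertices. This requires $\theta<1-\beta/2$. The three conditions give the three branches in Corollary 4.

Two algorithms show that each obstacle is real. The first determines the side of every vertex outside a small set, with no errors. Its semidefinite program has variables that guess the unmodified graph, an idea from robust estimation that was used for block models in [7]. That vertices with a weak majority are few and poorly connected was used in [16]. The second algorithm shows that if the planted bisection misplaces a strongly leaning vertex, then moving that vertex pays for restoring the balance. An exponent of the same form as $\theta^*$ arises, for a different reason, in exact recovery with side information [17].

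## 2 Matching the planted bisection

We prove the two cases of Theorem 3 in Sections 2.2 and 2.3.

### 2.1 Preliminaries

The restriction on the adversary says that
$$\sigma_u\sigma_v(G_{uv}-A_{uv})\ge0\quad\text{for all }u,v.\tag{1}$$
The *margin* of $v$ is $\mu_v=\sigma_v(A\sigma)_v$. Let $\lambda=\ln\frac{p(1-q)}{q(1-p)}$. Our assumptions give $\lambda=\Theta((p-q)/p)=O(1)$ and $-\ln Z(1/2)=\Theta((p-q)^2/p)$. Hence
$$np\lambda^2=\Theta\big(n(p-q)^2/p\big)=O(\log n).\tag{2}$$
If $\theta>0$, as it is in Theorem 3, these quantities are $\Theta(\log n)$ and $np=\Omega(\log n)$. Direct calculation shows that
$$(1-p+pe^{-s\lambda})(1-q+qe^{s\lambda})=Z(s)Z(1-s).\tag{3}$$

**Lemma 6** *Let $j$ be a constant, let $v_1,\dots,v_j$ be distinct vertices, and let $0\le s\le1$. Then*
$$\Pr[\mu_{v_1}+\dots+\mu_{v_j}\le z]=O\big(e^{s\lambda z}n^{-j\psi(s)}\big).$$
*This remains true after conditioning on a bounded number of entries of $A$.*

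**Proof:** Condition also on the pairs among $v_1,\dots,v_j$. The margins become independent. Up to an additive $O(1)$, each is a difference of two binomials with $n/2-O(1)$ trials. By (3), $E[e^{-s\lambda\mu_{v_i}}]=O(n^{-\psi(s)})$. Apply Markov's inequality. $\square$

We use two published results. Let $\bar A_{uv}$ be $p$ if $\sigma_u=\sigma_v$ and $q$ otherwise, so that $\bar A=E[A]+pI$.

**Lemma 7** ([13], Theorem 5.2) *If $np=\Omega(\log n)$, there is a bound $\rho=O(\sqrt{np})$ such that with high probability $\|A-\bar A\|\le\rho$.*

**Lemma 8** ([9], Corollary 1 and Theorem 4) *Let $\theta>0$. One can compute from $G$ in polynomial time a vector $y\in\{\pm1\}^V$ that with high probability differs from $\sigma$ or from $-\sigma$ in at most $n^{1-\theta+o(1)}$ places. If $\theta>1$, then with high probability $y=\pm\sigma$ and this is a minimum bisection.*

Both algorithms start from $y$. Replacing $\sigma$ by $-\sigma$ if necessary, we assume that $y$ is close to $\sigma$. Both also use the following step.

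**Proposition 9** *Fix $U\subseteq V$ and signs on $V\setminus U$. Consider the extensions $x$ that are constant on each component of $G[U]$. In polynomial time one can find, for each attainable value of $\sum_vx_v$, such an extension with minimum cut.*

**Proof:** The cut is a constant plus one term for each component, and that term depends only on the sign of the component. Use dynamic programming over the components, recording the sum of the signs. $\square$

### 2.2 Isolating the doubtful vertices using semidefinite programming

Assume that $\theta^*>1$. Then $\theta>1/2$, so with high probability $y$ has at most $r=\lceil n^{2/3}\rceil$ errors. Fix a rational $\eta$ with $0<\eta<\theta^*-1$, and put
$$t=\Big\lceil\frac{\ln(1/q)}{2\lambda}\Big\rceil,\qquad\Delta=\Big\lceil\frac{\eta\ln n}\lambda\Big\rceil,\qquad W=\{v:\mu_v<t+\Delta\}.$$
By (2), $\Delta=\Theta(\sqrt{np\log n})$.

**Lemma 10** *There is a constant $\kappa$ such that with high probability:*

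*(a) every margin is at least $-t$;*

*(b) $W$ spans no edge of $A$;*

*(c) $p|W|\le1$;*

*(d) in $A$, every vertex has at most $\kappa$ neighbors in $W$.*

**Proof:** Let $s$ maximize $\psi(s)+gs$, and let $\epsilon=\theta^*-1-\eta$. Since $e^{\lambda t}=n^{g+o(1)}$, Lemma 6 gives $\Pr[\mu_v<-t]\le n^{-\theta^*+o(1)}$. This proves (a).

Now apply Lemma 6 with $1-s$ in place of $s$. Any $j$ given vertices all lie in $W$ with probability $O(\omega^j)$, where
$$\omega=e^{(1-s)\lambda(t+\Delta)}n^{-\psi(s)}\le n^{g-1-\epsilon+o(1)}.$$
The expected number of edges in $W$ is $O(n^2p\omega^2)\le n^{-2\epsilon+o(1)}$. The expectation of $p|W|$ is $O(np\omega)\le n^{-\epsilon+o(1)}$. The expected number of stars with $\kappa$ leaves in $W$ is $O(n(np\omega)^\kappa)$, which tends to zero if $\kappa>1/\epsilon$. $\square$

We assume from now on that the conclusions of Lemmata 7, 8 and 10 hold.

Our program guesses $\sigma$, $W$ and $A$. A *label* $i$ consists of a vertex $v_i$, a sign $s_i$, and a mark that is either *weak* or *strong*. The variables are symmetric matrices $X$ and $Y$ indexed by the $4n$ labels, and we write $x_i=X_{ii}$. We abbreviate $G_{v_iv_j}$, $A_{v_iv_j}$, $\sigma_{v_i}$ and $y_{v_i}$ to $G_{ij}$, $A_{ij}$, $\sigma_i$ and $y_i$. Let $P_{ij}$ be $p$ if $s_i=s_j$ and $q$ otherwise. The constraints, for all labels $i,j$ and vertices $u$, are:

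1. $X\succeq0$, $\ 0\le Y_{ij}\le X_{ij}$, $\ \sum_{j:v_j=u}x_j=1$, and $\sum_{j:v_j=u}X_{ij}=x_i$.
2. $s_is_j(G_{ij}X_{ij}-Y_{ij})\ge0$.
3. $\sum_js_is_jY_{ij}$ is at least $-tx_i$ if $i$ is weak, and at least $(t+\Delta)x_i$ if $i$ is strong.
4. $\sum_{j\text{ weak}}Y_{ij}\le\kappa x_i$.
5. $\sum_js_jX_{ij}=0$ and $\sum_{j:s_j\ne y_j}X_{ij}\le rx_i$.
6. The matrix with entries $Y_{ij}-P_{ij}X_{ij}$ is at most $\rho\,\mathrm{Diag}(x)$ in the semidefinite order.

The *intended solution* gives $v$ the sign $\sigma_v$ and marks it weak exactly when $v\in W$. It sets $X_{ij}=1$ if both labels are used, $X_{ij}=0$ otherwise, and $Y_{ij}=A_{ij}X_{ij}$. It is feasible by (1) and Lemmata 7, 8 and 10.

The next lemma is the main step of the analysis.

**Lemma 11** *For large $n$, every feasible solution has $x_i=0$ whenever $v_i\notin W$ and $s_i\ne\sigma_i$.*

**Proof:** Let $T$ be the set of labels with $s_i\ne\sigma_i$. Let $T_0$ consist of the weak labels in $T$ whose vertex is in $W$, and let $T_1=T\setminus T_0$. It suffices to show that $\xi=\sum_{i\in T_1}x_i$ is zero. Put
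$$B_{ij}=s_is_jY_{ij}+\sigma_i\sigma_jA_{ij}X_{ij}.$$

Fix $i\in T_1$. Either $i$ is strong or $v_i\notin W$. Thus constraints 1 and 3 and Lemma 10(a) give
$$\sum_jB_{ij}=\sum_js_is_jY_{ij}+\mu_{v_i}x_i\ge\Delta x_i .$$
If $j\notin T$ then $s_is_j=-\sigma_i\sigma_j$. Constraint 2 and (1) then give $B_{ij}\le(s_is_j+\sigma_i\sigma_j)G_{ij}X_{ij}=0$. The labels $j\in T_0$ contribute at most $2\kappa x_i$, by constraint 4 and Lemma 10(d). Summing over $i$,
$$(\Delta-2\kappa)\xi\le\sum_{i,j\in T_1}B_{ij}.\tag{4}$$

We now bound the right hand side from above. Let $\Phi=\sum_{i,j\in T_1}s_is_jP_{ij}X_{ij}$. By constraint 6, the terms $s_is_jY_{ij}$ in (4) sum to at most $\rho\xi+\Phi$.

For the other terms, let $\hat X_{uv}$ be the sum of $s_is_jX_{ij}$ over $i,j\in T_1$ with $v_i=u$ and $v_j=v$. The matrix $\hat X$ is positive semidefinite. Its trace is $\xi$, because constraint 1 forces $X_{ij}=0$ for distinct labels of one vertex. On $T_1$ we have $\sigma_i\sigma_j=s_is_j$. So these terms sum to
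$$\langle A,\hat X\rangle\le\rho\xi+\langle\bar A,\hat X\rangle=\rho\xi+\Phi .$$

It remains to bound $\Phi$, where $s_is_jP_{ij}=\frac{p+q}2s_is_j+\frac{p-q}2$. Constraints 1 and 5 and the balance of $\sigma$ give
$$\sum_{j\in T}s_jX_{ij}=\tfrac12\sum_j(s_j-\sigma_j)X_{ij}=0 .$$
Hence $|\sum_{j\in T_1}s_jX_{ij}|\le\sum_{j\in T_0}X_{ij}\le|W|x_i$. Each $j\in T$ has $s_j\ne y_j$ or $y_j\ne\sigma_j$, so also $\sum_{j\in T}X_{ij}\le2rx_i$. Therefore
$$\Phi\le\big(p|W|+(p-q)r\big)\xi=O(\sqrt{np})\,\xi .$$
Now (4) gives $\Delta\xi\le O(\sqrt{np})\,\xi$. Since $\Delta=\Theta(\sqrt{np\log n})$, we conclude that $\xi=0$. $\square$

The algorithm is as follows.

1. For every vertex $v$ and sign $s$, test feasibility under the additional constraint that the two labels of $v$ with sign $s$ have total weight $1$.
2. Let $U$ be the set of vertices for which both signs pass. Give every other vertex the sign that passes.
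3. Apply Proposition 9 and output the best extension with sum zero.

The sign $\sigma_v$ always passes, so all signs given in Step 2 are correct. By Lemma 11, $U\subseteq W$. By Lemma 10(b) and (1), $G[U]$ has no crossing edge. Thus $\sigma$ is one of the extensions considered in Step 3. This proves the first case of Theorem 3.

**Remark:** The proof of Lemma 11 combines the constraints with polynomially bounded coefficients. If they hold up to a sufficiently small inverse polynomial error, it still gives $\xi<1/2$. So the precision of the ellipsoid method suffices.

### 2.3 Paying for the balance

Assume that $\theta>\max\{1-\frac\beta2,\frac{1+\beta}2\}$. By the first case we may also assume that $\theta\le1$. Fix a rational $\eta$ with $1-\theta<\eta<\beta/2$, and now put $r=\lceil n^\eta\rceil$ and $w=\lceil\sqrt{np}\,\rceil$. Then $r=o(w)$.

**Lemma 12** *With high probability, $y$ has at most $r$ errors, at most $r$ vertices have margin at most $2w$, and no edge $uv$ of $A$ has $\mu_u+\mu_v\le3w$.*

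**Proof:** The first claim follows from Lemma 8. By (2), $e^{\lambda w}=n^{o(1)}$. Lemma 6 with $s=1/2$ bounds the expected numbers of such vertices and edges by $n^{1-\theta+o(1)}=o(r)$ and $n^{1+\beta-2\theta+o(1)}=o(1)$. $\square$

The algorithm is as follows.

1. Compute $f=Gy$. By sorting, find a bisection $z$ and a number $f_0$ with $z_v(f_v-f_0)\ge0$ for all $v$.
2. Let $U=\{v:|f_v-f_0|\le w\}$. Apply Proposition 9, with the signs of $z$ outside $U$.
3. Turn each resulting vector into a bisection, by flipping vertices of its majority sign at which it differs from $z$. Output the best of these bisections.

Step 3 is possible because $z$ is a bisection. For the analysis, assume the conclusions of Lemma 12. By symmetry we may take $f_0\ge0$.

By (1), $\mu_v\le\sigma_v(G\sigma)_v\le\sigma_vf_v+2r$. A crossing edge $uv$ in $G[U]$ would therefore have $\mu_u+\mu_v\le2w+4r\le3w$. So there is none. Similarly, a vertex with $\sigma_v=-1$ and $f_v\ge f_0-w$ has margin at most $2w$, so there are at most $r$ such vertices. It follows that $\sigma$ has at most $r$ negative entries in $U$, and that the bisections $z$ and $\sigma$ differ in at most $2r$ places.

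Let $\sigma'$ agree with $\sigma$ on $U$ and with $z$ elsewhere. It differs from $\sigma$ in $j\le2r$ places, and it is one of the extensions of Step 2. Let $\tau$ be the extension found with the same sum as $\sigma'$, and let $\tau'$ be the bisection made from it. Both $\tau$ and $\sigma'$ have at most $r$ negative entries in $U$, so they differ in at most $2r$ places. Passing from $\tau$ to $\tau'$ takes at most $j$ flips.

Consider the cost $F(x)=\mathrm{cut}(x)+\frac{f_0}2\sum_vx_v$. Flipping $v$ changes it by $x_v((Gx)_v-f_0)$. Every vector on the way from $\sigma$ to $\sigma'$, or from $\tau$ to $\tau'$, differs from $y$ in at most $7r$ places. For such a vector $|(Gx)_v-f_v|\le14r$, so flipping $v$ to agree with $z$ changes $F$ by at most $14r-|f_v-f_0|$. Hence
$$F(\sigma')\le F(\sigma)-j(w-14r),\qquad F(\tau)\le F(\sigma'),\qquad F(\tau')\le F(\tau)+14rj .$$
Since $w\ge28r$ for large $n$, we get $F(\tau')\le F(\sigma)$. On bisections $F$ equals the cut. This completes the proof of Theorem 3. $\square$

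## 3 NP-hardness results

The graphs in our reductions consist of two large cliques and a small graph that encodes the instance. We first describe which such graphs the adversary can produce.

### 3.1 Embedding a template

**Definition 1** *A* template *is a graph $\Gamma$ on $m$ vertices, a* profile *$(d_v^+,d_v^-)$ for each vertex, and integers $m^+,m^-\ge0$ with sum $m$. A* signing *is a vector $\sigma\in\{\pm1\}^{V(\Gamma)}$ with $m^+$ positive entries.*

Let $n_0=n/2-\lceil n/\ln^2n\rceil$. Given an integer $n_2$ with $m\le n_2\le n^{1-\Omega(1)}$, let $n_1=n/2-n_0-n_2$, and let $d_1$ be a median of $\mathrm{Bin}(n_1,p)$. All medians are taken to be integers.

**Definition 2** *The* completion *of a template is the following random graph on $n$ vertices. Add to $\Gamma$ two cliques $K^+$ and $K^-$ with no edges between them. Split $K^\pm$ into parts $K_0^\pm,K_1^\pm,K_2^\pm$ of sizes $n_0$, $n_1$ and $n_2-m^\pm$. Join each $v\in V(\Gamma)$ to $d_v^+$ vertices of $K_0^+$, to $d_v^-$ vertices of $K_0^-$, and to $d_1$ vertices of each of $K_1^+$ and $K_1^-$. All these sets are uniform and independent.*

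The completion does not depend on a signing. Each signing extends to a bisection that equals $\pm1$ on $K^\pm$. We want the adversary to produce the completion with this bisection as the planted one. Put
$$\pi(i,j)=\Pr[\mathrm{Bin}(n_0,p)\le i]\cdot\Pr[\mathrm{Bin}(n_0,q)\ge j].$$
Given a signing, let $\pi_v=\pi(d_v^+,d_v^-)$ if $\sigma_v=1$, and $\pi_v=\pi(d_v^-,d_v^+)$ otherwise. This is the probability that the adversary can give the profile of $v$ to a fixed vertex on side $\sigma_v$.

**Lemma 13** *There are integers $d_0,d,d'$ such that:*

*(a) $\pi(d_0,d_0)\ge\pi(d_0,d_0+1)\ge n^{-\theta-o(1)}$;*

*(b) if $\beta=1$, then $\pi(d_0-h,d_0+h)\ge n^{-\theta-o(1)}$ for $0\le h\le n^{1/4}$;*

*(c) $\pi(d,d')\ge n^{g-\theta^*-o(1)}$, $\ \pi(d',d)\ge n^{-\theta^*-o(1)}$, and $|d-d'|\le n^{\beta/2+o(1)}$.*

The proof is in Section A.1. The reductions can find integers satisfying the inequalities that they need by exhaustive search.

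The adversary splits each planted side into sets $K_0^\pm,K_1^\pm,Q^\pm$ of sizes $n_0,n_1,n_2$. Let $Q=Q^+\cup Q^-$. A vertex of $Q^{\sigma_v}$ is a *candidate* for $v$ if its degrees in $A$ into $K_0^\pm$ and $K_1^\pm$ are at most those prescribed for $v$ on its own side, and at least those prescribed on the other side.

**Lemma 14** *Fix a signing and integers $\ell_v\ge\ln^2n$ with $\sum_v\ell_v/\pi_v\le n^{1-\Omega(1)}$ and $8\sum_v\ell_v\le n_2$. With high probability the adversary can choose the split, together with disjoint lists of $\ell_v$ candidates for each $v$. Conditioned on the information used for this choice, $A[Q]$ has its original distribution. The neighborhoods of the vertices of $Q$ in $K_0^\pm$ and $K_1^\pm$ are uniform given their sizes, and are independent of each other and of $A[Q]$.*

The proof is in Section A.2.

Suppose that the adversary picks one candidate from each list, looking only at $A[Q]$. It can then *finish* as follows. It adds uniformly random inside edges and deletes uniformly random crossing edges until the picked vertices have their prescribed degrees into $K_0^\pm$ and $K_1^\pm$. Their neighborhoods remain uniform and independent. It lets $K_2^\pm$ be the unpicked part of $Q^\pm$, makes $K^+$ and $K^-$ cliques, and deletes the edges between them.

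**Lemma 15** *Fix $\epsilon>0$ and let $n_2=\lfloor n^{-\epsilon/2}/p\rfloor$. Consider a signing under which the crossing edges of $\Gamma$ form a matching. Let $u_v=q^{-1/2}$ if $v$ is on a crossing edge, and $u_v=1$ otherwise. Suppose that*
$$\sum_vu_v/\pi_v\le n^{1-\epsilon}\qquad\text{and}\qquad\sum_vu_v\le n^{-\epsilon}/p.\tag{5}$$
*Then an adversary can produce the completion with this signing planted, up to the names of the vertices and $o(1)$ in total variation distance.*

**Proof:** Apply Lemma 14 with $\ell_v=\lceil u_v\ln^2n\rceil$, and expose the inside edges of $A[Q]$. The number of them that touch the list of $v$ is binomial with mean at most $\ell_vn^{-\epsilon/2}$. By the Chernoff bound, with high probability it is below $\ell_v/4$ for all $v$. So at least half of each list has no inside neighbor in $Q$. Keep only these candidates.

Next expose the crossing edges of $A[Q]$. For a crossing edge $vv'$ of $\Gamma$, the two lists are joined by no edge with probability at most $e^{-q\ell_v\ell_{v'}/4}\le e^{-(\ln n)^4/4}$. So with high probability we can pick adjacent candidates for every crossing edge of $\Gamma$. Pick the other candidates arbitrarily. Add the inside edges of $\Gamma$, delete all unwanted crossing edges in $Q$, and finish. $\square$

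Our adversaries begin by renaming the vertices of each side uniformly at random. Since the planted bisection is uniform, the algorithm then sees a uniformly permuted copy of the graph. An algorithm that succeeds against all deterministic adversaries also succeeds against these randomized ones.

### 3.2 Encoding a clique

Call a sign vector *normal* if it equals $\pm1$ on $K^\pm$. The *field* $\phi_v$ of a template vertex is its degree into $K^+$ minus its degree into $K^-$. For normal $\tau$,
$$\mathrm{cut}(\tau)=\text{const}+\mathrm{cut}_\Gamma(\tau)-\tfrac12\sum_{v\in V(\Gamma)}\phi_v\tau_v.\tag{6}$$

**Lemma 16** *Let $m\le n^{1/3}$ and $|\phi_v|\le m$ for all $v$, and let $n$ be large. A bisection that cuts no more edges than some normal vector is itself normal, up to a global change of sign.*

**Proof:** Let $j$ be the number of vertices that are in the minority of their clique $K^\pm$. Each has at least $n/5$ cut edges to the majority. If the two majorities have the same sign, then $j\ge n/2-m$. The cut then exceeds $mn$, which bounds the cut of every normal vector.

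Otherwise, flipping the $j$ vertices gives a normal vector up to sign, and saves at least $j(n/5-m)$ edges. By (6), the cuts of two normal vectors differ by at most $2m^2=o(n)$. Hence $j=0$. $\square$

We reduce from the problem of deciding whether a $D$-regular graph $H$ has a clique of size $k$, where $3\le k\le D+1$. This is NP-complete, by complementation from independent set in cubic graphs [11]. Let $R=\lceil n^\delta\rceil$ for a small rational $\delta>0$. Choose $n$ polynomial in the size of $H$ so that $R>|V(H)|+|E(H)|$.

The template has a *cluster* of $RL$ vertices for each vertex of $H$, and a cluster of $L$ vertices for each edge of $H$. The value of $L$ is chosen later. Each cluster is a clique. A vertex cluster and an edge cluster are *incident* if the vertex lies on the edge. There are fewer than $2R$ incident pairs. If $\tau$ is constant on clusters, let $\mathrm{sep}(\tau)$ be the number of incident pairs that it separates. Put $M=kRL+\binom k2L$.

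**Proposition 17** *If a union of these clusters has $M$ vertices, then it separates at least $Dk-2\binom k2$ incident pairs. Equality holds exactly when it consists of the vertices and edges of a $k$-clique.*

**Proof:** Since $\binom k2\le|E(H)|<R$, the union has $k$ vertex clusters and $\binom k2$ edge clusters. If it contains $I$ incident pairs, it separates $Dk+2\binom k2-2I$. Here $I\le2\binom k2$, with equality exactly when both ends of every chosen edge are chosen. $\square$

Each reduction samples the completion, permutes it, and runs the assumed algorithm. It rounds each cluster to its majority sign, and accepts if the vertex clusters of either sign form a $k$-clique. It never accepts wrongly. So it suffices to show that when $H$ has a $k$-clique, some adversary produces the sampled distribution up to $o(1)$, and a successful output reveals a clique.

### 3.3 Hardness for $\beta<1$

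Here we join each incident pair of clusters by a single edge, called a *link*. The links are vertex disjoint. All fields will be at most $h$ in absolute value, and we take $L=2h+20R$.

Let $F(\tau)=\mathrm{cut}_\Gamma(\tau)-\frac12\sum_v\phi_v\tau_v$. Suppose that rounding each cluster to its majority changes $j$ signs and gives $\tilde\tau$. Each changed vertex has at least $L/2$ cut edges in its cluster, and at most one link. Thus
$$F(\tau)\ge F(\tilde\tau)+j(L/2-h-1)\ge F(\tilde\tau)+9Rj.\tag{7}$$

**Proof of Theorem 1 for $\beta<1$:** Add one extra cluster, a clique of $M$ vertices with no links. Give $2R$ of its vertices the profile $(d_0+1,d_0)$, and give all other template vertices the profile $(d_0,d_0)$. Let $h=1$ and $m^-=M$.

The adversary uses the signing that is negative exactly on the extra cluster. It has no crossing edges. Also $m=O(R^3)$, and $\pi_v\ge n^{-\theta-o(1)}$ by Lemma 13(a). Since $\theta<1$ and $\beta<1$, Lemmata 15 and 16 apply when $\delta$ and $\epsilon$ are small.

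The planted bisection has $F=R$, and every vector that is constant on clusters has $F\ge-R$. By Lemma 16 and (7), a minimum bisection is normal up to sign and constant on clusters. Apart from the planted one, such a bisection is positive on the extra cluster and negative on other clusters of total size $M$. Its value is $F=\mathrm{sep}(\tau)-R<R$. So a minimum bisection is of this kind and minimizes $\mathrm{sep}$. By Proposition 17, it reveals a $k$-clique if there is one. $\square$

In that proof the planted bisection was easy to find. For Theorem 2 it must itself encode the clique, and so it must cut some links.

**Proof of Theorem 2 for $\beta<1$:** We first choose the profiles.

- If $\theta<(1+\beta)/2=1-g$, take $d=d'=d_0$ and $\gamma=0$.
- Otherwise $1-g\le\theta<1-\beta/2$, so $\beta<1/2$. Take $d,d'$ from Lemma 13(c), and a rational $\gamma$ with $\beta/2<\gamma<\min\{1-\theta,1/4\}$.

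In both cases $\gamma<g$, and $h=|d-d'|\le n^\gamma$ for large $n$. By Lemma 13 and the assumption $\theta^*<1$, there is a rational $0<\epsilon<1/10$ with $\gamma+2\epsilon<g$ such that
$$\pi(d,d')\ge n^{-1+2\epsilon}q^{-1/2},\qquad\pi(d',d)\ge n^{-1+2\epsilon},\qquad\pi(d_0,d_0)\ge n^{-1+\gamma+2\epsilon}.$$
Take $\delta=\epsilon/4$ and $m^+=M$. Then $m\le R^2L=O(n^{\gamma+3\delta})$, so Lemma 16 applies.

In every cluster, give $D$ vertices the profile $(d,d')$ and $D$ others the profile $(d',d)$. Call them *ports* of the first and second kind. All remaining vertices have profile $(d_0,d_0)$. The fields in each cluster sum to zero. Every link joins a port of the first kind in a vertex cluster to a port of the second kind in an edge cluster.

Suppose that $H$ has a $k$-clique, and let $\sigma$ be positive exactly on its vertex and edge clusters. Both ends of a positive edge are positive. So *every crossing link has its vertex end positive and its edge end negative*. Both ends of such a link therefore have $\pi_v=\pi(d,d')$. Hence every port, whether or not it is on a crossing link, has $u_v/\pi_v\le n^{1-2\epsilon}$. There are at most $2R^2$ ports, so for large $n$,
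$$\sum_v\frac{u_v}{\pi_v}\le mn^{1-\gamma-2\epsilon}+2R^2n^{1-2\epsilon}\le n^{1-\epsilon},\qquad\sum_vu_v\le m+\frac{2R^2}{\sqrt q}\le n^{g+\epsilon}\le\frac{n^{-\epsilon}}p .$$
By Lemma 15, an adversary produces the completion with $\sigma$ planted.

Let $\tau$ be a bisection with $\mathrm{cut}(\tau)\le\mathrm{cut}(\sigma)$. By Lemma 16 we may take it to be normal. On vectors that are constant on clusters, $F=\mathrm{sep}\ge0$. Since $F(\tau)\le F(\sigma)<2R$, inequality (7) shows that $\tau$ is constant on clusters. It has $M$ positive template vertices and $\mathrm{sep}(\tau)\le\mathrm{sep}(\sigma)$. By Proposition 17, it reveals a $k$-clique. $\square$

### 3.4 Hardness for $\beta=1$

Now $\theta^*=\theta$, and both theorems assume just that $\theta<1$. A minimum bisection matches the planted one, so it suffices to prove Theorem 2. We can no longer avoid the random inside edges in $Q$. Instead, the reduction samples them too, and represents incidence by a slightly higher density.

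**The distribution.** Take $\delta\le(1-\theta)/300$ and $L=R^{20}$, so that $R^{21}\le m\le R^{22}$. Let $m^+=M$, $n_2=8m^3\le n^{1/4}$ and $\zeta=\sqrt{p/m}$.

Clusters are still cliques. Other pairs of template vertices are joined independently, with probability $p+\zeta$ if their clusters are incident and with probability $p$ otherwise. Each template vertex $v$ is also joined to each vertex of $K_2^+\cup K_2^-$ independently with probability $p$. Let $e_v$ be its degree into $K_2^+$ minus its degree into $K_2^-$. The remaining edges are as in Definition 2, with profile $(d_0-e_v,d_0)$. Thus all fields are zero.

**The adversary.** Let $\sigma$ be positive exactly on the clusters of a $k$-clique. Apply Lemma 14 with $\ell_v=m^2$ and the more demanding profiles $(d_0-\sigma_vn_2,\ d_0+\sigma_vn_2)$. Lemma 13(b) shows that its hypothesis holds. A candidate can then be given any profile $(d_0-e,d_0)$ with $|e|\le n_2$.

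Let $\mathcal P$ be the distribution of the random graph on $Q$ with edge probability $p$. By (2), the relative entropy of $A[Q]$ with respect to $\mathcal P$ is $O(n_2^2\log n/n)=o(1)$.

Define $\mathcal P'$ by picking a uniform candidate from each list, and raising the edge probability to $p+\zeta$ for picked pairs from incident clusters. Two independent selections agree on $J\sim\mathrm{Bin}(m,m^{-2})$ lists, and then share at most $J^2\le mJ$ raised pairs. Therefore
$$E_{\mathcal P}\Big[\Big(\frac{d\mathcal P'}{d\mathcal P}\Big)^2\Big]\le E\Big[\Big(1+\frac{\zeta^2}{p(1-p)}\Big)^{mJ}\Big]\le E[e^{CJ}]\le\Big(1+\frac{e^C}{m^2}\Big)^m=1+o(1).$$
So the distribution of $A[Q]$ is within $o(1)$ of $\mathcal P'$ in total variation.

The adversary draws its selection from the conditional distribution under $\mathcal P'$, given the graph $A[Q]$. It makes the clusters cliques, keeps the other edges in $Q$ that touch picked vertices, and finishes with profiles $(d_0-e_v,d_0)$. Up to $o(1)$, this gives the distribution above with $\sigma$ planted.

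**Reading the clique.** Let $N=\Gamma-E[\Gamma]$. With high probability $\|N\|=O(\sqrt m)$, by the standard bound for independent bounded entries [8, 13]. By Hoeffding's inequality, with high probability the entries of $N$ sum to $O(\sqrt{m\log n})$ between any vertex and any cluster, and to $O(m\sqrt{\log n})$ between any two clusters.

All normal bisections separate the same number $m^+m^-$ of template pairs. So on them the cut equals a constant plus
$$F(\tau)=(1-p)\,c_1(\tau)+\zeta\,c_2(\tau)-\tfrac14\tau^TN\tau .$$
Here $c_1$ counts separated pairs within clusters, and $c_2$ counts separated pairs between incident clusters. If rounding $\tau$ to $\tilde\tau$ changes $j$ signs, then for large $n$,
$$F(\tau)-F(\tilde\tau)\ge j\big((1-p)L/2-\zeta m-\|N\tilde\tau\|_\infty-\|N\|\big)\ge jR^{19}.$$
On vectors that are constant on clusters, $F=\zeta RL^2\,\mathrm{sep}+O(R^{25})$. Since $p=n^{-o(1)}$, we have $R^{29}\le\zeta RL^2\le R^{31}$.

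Let $\tau$ be a bisection with $\mathrm{cut}(\tau)\le\mathrm{cut}(\sigma)$. By Lemma 16 we may take it to be normal. Then
$$jR^{19}+\zeta RL^2\big(\mathrm{sep}(\tilde\tau)-\mathrm{sep}(\sigma)\big)\le O(R^{25}).$$
This gives $\mathrm{sep}(\tilde\tau)\le\mathrm{sep}(\sigma)$. As $\mathrm{sep}(\sigma)<2R$, it also gives $j=O(R^{13})<L$. The number of positive template vertices of $\tilde\tau$ is a multiple of $L$ within $j$ of $M$, so it equals $M$. By Proposition 17, $\tilde\tau$ reveals a $k$-clique. This completes the proofs of Theorems 1 and 2. $\square$

## 4 Conclusions

Under the assumptions of Section 1.2, the semidefinite program of [10] finds a minimum bisection in the whole range in which any polynomial time algorithm can, apart from the boundary $\theta=1$ and unless $NP\subseteq BPP$. For $\beta<1$, matching the planted bisection remains easy somewhat further. Its threshold depends on whether the adversary can find crossing edges among doubtful vertices, and on whether it can hold those vertices in place.

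We have not treated parameters exactly on the thresholds, or the cases $q=o(p)$ and $p\to1$. Our hardness results concern exact goals, as do those of [10]. It would be interesting to know the best approximation ratio for $\theta<1$, measured against the minimum bisection of the modified graph.

## A Technical lemmata

### A.1 Lower bounds on binomial tails

**Proof of Lemma 13:** We use the standard exponential change of measure. Let $X\sim\mathrm{Bin}(n_0,p)$ and $Y\sim\mathrm{Bin}(n_0,q)$ be independent, and let $\nu=2n_0/n=1-o(1)$. By (3), $E[e^{-s\lambda(X-Y)}]=n^{-\nu\psi(s)}$.

Let $\Pr_s$ be the measure with density proportional to $e^{-s\lambda(X-Y)}$. Under it, $X$ and $Y$ are independent binomials with parameters $p_s$ and $p_{1-s}$, where $p_s=p^{1-s}q^s/Z(s)\in[q,p]$. The variable $\lambda(X-Y)$ has mean $\nu\psi'(s)\ln n$. By (2), both its mean and its variance are $O(\log n)$.

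Suppose that $\Pr_s[\mathcal E]=\Omega(1)$. By Chebyshev's inequality, $\lambda(X-Y)$ is within $O(\sqrt{\log n})$ of its mean on at least half of the mass of $\mathcal E$. Changing the measure back gives
$$\Pr[\mathcal E]\ge n^{s\psi'(s)-\psi(s)-o(1)}.\tag{8}$$

For (a) and (b), take $s=1/2$, where $\psi'=0$, and let $d_0$ be a median of $\mathrm{Bin}(n_0,p_{1/2})$. The variance of this binomial is bounded away from zero. So it exceeds $d_0$ with probability $\Omega(1)$, by the normal or Poisson limit along subsequences. This gives (a). If $\beta=1$, its standard deviation is $n^{1/2-o(1)}$, and the central limit theorem gives (b).

For (c), let $s\ge1/2$ maximize $\psi(s)+gs$. Then $\psi'(s)\ge-g$, with equality unless $s=1$. Let $d$ and $d'$ be medians of $\mathrm{Bin}(n_0,p_{1-s})$ and $\mathrm{Bin}(n_0,p_s)$.

The event $\{X\le d',\,Y\ge d\}$ has probability at least $1/4$ under $\Pr_s$. So (8) gives
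$$\pi(d',d)\ge n^{-sg-\psi(s)-o(1)}=n^{-\theta^*-o(1)}.$$
The event $\{X\le d,\,Y\ge d'\}$ has probability at least $1/4$ under $\Pr_{1-s}$. By the symmetry of $\psi$,
$$\pi(d,d')\ge n^{-(1-s)\psi'(s)-\psi(s)-o(1)}=n^{(1-s)g-\psi(s)-o(1)}=n^{g-\theta^*-o(1)}.$$
Finally, a median of a binomial is within $1$ of its mean. Hence $|d-d'|\le n(p-q)+2=O(\sqrt{np\log n})$. $\square$

### A.2 Finding candidates

**Proof of Lemma 14:** Fix $K_0^\pm$ before looking at $A$. For each $v$, reserve $\lceil16\ell_v/\pi_v\rceil$ further vertices on side $\sigma_v$. The reserved sets can be disjoint, since their total size is $o(n/\ln^2n)$.

Expose the degrees of the reserved vertices into $K_0^+$ and $K_0^-$. Each vertex reserved for $v$ meets the two requirements there independently with probability $\pi_v$. By the Chernoff bound, at least $8\ell_v$ do, except with probability $e^{-\Omega(\ln^2n)}$. Put $8\ell_v$ of them in $Q^{\sigma_v}$. Pad $Q^+$ and $Q^-$ to size $n_2$, and let $K_1^\pm$ consist of the remaining vertices.

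No pair with both ends outside $K_0^+\cup K_0^-$ has been examined yet. Expose the degrees of the vertices of $Q$ into $K_1^+$ and $K_1^-$. By (2), the relative entropy between $\mathrm{Bin}(n_1,p)$ and $\mathrm{Bin}(n_1,q)$ is $O(n_1\log n/n)=o(1)$. Since $d_1$ is a median of the former, each vertex meets the two remaining requirements independently with probability at least $1/4-o(1)$. The Chernoff bound and a union bound leave $\ell_v$ candidates for every $v$ with high probability.

Only degrees into $K_0^\pm$ and $K_1^\pm$ were exposed. They depend on disjoint sets of pairs, none of which lies within $Q$. This gives the claims about the conditional distribution. $\square$

### A.3 The explicit thresholds

**Proof of Corollary 4:** Here $p/q\to1$. Taylor expansion gives $\psi(s)\to c^2s(1-s)/2$ uniformly in $s$, so $\theta=c^2/8$. The values $\theta=1$, $\theta=1-\beta/2$ and $\theta=(1+\beta)/2$ correspond to $c=2\sqrt2$, $c=2\sqrt{2-\beta}$ and $c=2\sqrt{1+\beta}$.

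If $c^2/2\le g$, then $\theta^*=g<1$. Otherwise $\theta^*=(c^2/2+g)^2/(2c^2)$. This increases with $c$ and equals $1$ at $c=\sqrt2+\sqrt{1+\beta}$. Theorems 1–3 and Lemma 8 now give the corollary, with $\beta_0$ the solution of $\sqrt2+\sqrt{1+\beta}=2\sqrt{2-\beta}$. $\square$

**Proof of Corollary 5:** Here $\beta=0$, $g=1/2$, and $\psi(s)\to(a+b-a^sb^{1-s}-a^{1-s}b^s)/2$ uniformly in $s$. So the two quantities in the statement are $2\theta$ and $2\theta^*$. Since $\theta\le\theta^*$, the second condition of Theorem 2 follows from the first. Theorems 1–3 and Lemma 8 give the corollary. $\square$
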